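# Inverse Probability Weights as Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weights are often used as a regressor: one adds $1/e(X)$ to an outcome model and averages the fitted values. We study this estimator in the model of Ma and Wang (2020), in which the distribution of the probability weight $e(X)$ is regularly varying at zero with index $\gamma_0-1$. We assume known weights, a bounded initial fit, and outcome conditions similar to theirs. The behavior of the estimator depends on the link function. Even when the initial fit is the true regression, the linear link gives an estimator that diverges if $\gamma_0$ is below the golden ratio; it is consistent above that value. For the exponential link, the consistency threshold is $3$. The logistic link, with outcomes in $[0,1]$, keeps the convergence rate of inverse probability weighting (IPW) for every $\gamma_0>1$. When $\gamma_0<2$, its limit has lighter than Gaussian tails if the initial bias is at most of the order of the IPW error. If the bias is of larger order, the estimator is equivalent to IPW with no outcome model. We also determine how much trimming repairs the linear link when $\gamma_0<2$, and give a subsampling procedure for the logistic link. The limit theorems for the estimator with $\gamma_0<2$ allow for parametrically estimated weights.

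## 1 Introduction

Small probability weights are a familiar difficulty in missing data problems and program evaluation. Ma and Wang (2020) describe their effect on the IPW estimator through one tail index $\gamma_0>1$. The untrimmed estimator is always consistent. Its limit is Gaussian if $\gamma_0\ge2$ and Lévy stable otherwise. Trimming changes this limit and introduces a bias, which they remove by regressing the outcome on nonnegative powers of the probability weight and imputing the trimmed observations.

In this paper, we ask what their model implies when the outcome is regressed on the power $-1$. Let $Y_i$ be an outcome observed when $D_i=1$, let $e_i=e(X_i)=\mathbb P[D_i=1|X_i]$, and let $L(\eta_i)=L(\eta(X_i))$ be an initial fit of the outcome. We call the increasing function $L$ the link. The estimator is

$$
\hat\theta_n=\frac1n\sum_{i=1}^nL\Big(\eta_i+\frac{\hat\lambda}{e_i}\Big),\qquad\text{where}\qquad \sum_{i=1}^n\frac{D_i}{e_i}\Big[Y_i-L\Big(\eta_i+\frac{\hat\lambda}{e_i}\Big)\Big]=0. \tag{1}
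$$

This is the "clever covariate" construction of Scharfstein, Rotnitzky and Robins (1999) and Bang and Robins (2005). It is also the original form of targeted maximum likelihood (van der Laan and Rubin 2006).

By the second equation in (1), $\hat\theta_n$ equals an augmented IPW estimator based on the updated fit. One might therefore expect it to have the same stable limit. However, the model contains two extreme scales. The smallest weight among treated units is of order roughly $n^{-1/\gamma_0}$, while the smallest weight in the full sample is of order roughly $n^{-1/(\gamma_0-1)}$. IPW involves only the first scale. In (1), the coefficient is fitted on the treated units and then extrapolated to the second scale.

Our first result gives consistency thresholds for every link of polynomial growth and for the exponential link. For the three usual choices they are as follows.

| Link | Unbiased initial fit | Biased initial fit |
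|---|---|---|
| Logistic | consistent for all $\gamma_0$ | consistent for all $\gamma_0$ |
| Linear | consistent if $\gamma_0>\frac{1+\sqrt5}{2}$, diverges if $\gamma_0<\frac{1+\sqrt5}{2}$ | consistent if $\gamma_0>2$, diverges if $\gamma_0<2$ |
| Exponential | consistent if $\gamma_0>3$, inconsistent if $\gamma_0<3$ | consistent if the fit is too high, diverges for all $\gamma_0$ if it is too low |

In particular, a doubly robust estimator can diverge when both nuisance functions are known exactly.

Second, we derive the asymptotic distributions for the linear and logistic links when $\gamma_0<2$. The logistic link in effect trims by itself, at the order of Ma and Wang's mean squared error optimal threshold. With an accurate initial fit, its limit is not even infinitely divisible. With a less accurate fit, the outcome model drops out of the limit altogether.

Third, we consider trimming and inference. For the linear link with $\gamma_0<2$, light trimming does not restore the IPW rate. Moderate trimming restores it for an unbiased initial fit, but only heavy trimming restores double robustness. For the logistic link, subsampling is valid without trimming.

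This paper relates to the literature on limited overlap. Khan and Tamer (2010) show that $\sqrt n$-estimation can be impossible, and Sasaki and Ura (2022) and Chaudhuri and Hill (2024) propose trimming with bias correction. The closest distribution theory is that of Heiler and Kazak (2021), who extend stable limits to augmented IPW, and Dorn (2025), who obtains Gaussian limits for cross-fitted augmented IPW with thresholded weights. Those results do not cover (1), in which the regression is refitted on the same few observations that determine the limit.

The instability of the linear link is known from the simulations of Kang and Schafer (2007). The explanation by extrapolation in $1/e(X)$ is due to Robins, Sued, Lei-Gomez and Rotnitzky (2007). Gruber and van der Laan (2010) recommend the logistic link because it respects the range of the outcome, and Ju, Schwab and van der Laan (2019) study data-driven truncation for it. To our knowledge, the thresholds and limit theorems below are new. Our treatment of the logistic link uses the inversion of monotone estimating equations, as in Huber (1964) and Catoni (2012).

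Section 2 gives the assumptions and the large-sample theory. Section 3 treats trimming and inference. Section 4 works out an example, and Section 5 concludes. Auxiliary lemmas and all proofs are in the Supplementary Material that follows.

## 2 Large-Sample Properties

The observations $(Y_i,D_i,X_i)$, $i\le n$, are i.i.d., and the target is $\theta_0=\mathbb E[DY/e(X)]$. The function $\eta$ is nonrandom, and the *initial bias* is

$$\Delta=\mathbb E[L(\eta(X))]-\theta_0 .$$

It is zero if the initial fit is the true regression function.

The left side of the estimating equation in (1) is strictly decreasing in $\hat\lambda$ once some unit is treated. If it is always positive or always negative, we set $\hat\lambda=+\infty$ or $-\infty$, respectively. If no unit is treated, we set $\hat\lambda=0$.

### 2.1 Tail Behavior

Write $G(x)=\mathbb P[e(X)\le x]$.

**Assumption 1 (Regular Variation).** There is $\gamma_0>1$ such that $G(tx)/G(t)\to x^{\gamma_0-1}$ as $t\downarrow0$, for each $x>0$.

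**Assumption 2 (Outcome and Initial Fit).**

(i) The function $\eta$ is bounded, $\theta_0$ is in the range of $L$, and $\mathbb E[|Y|^{2+\varepsilon}\,|\,e(X)=x,D=1]$ is bounded in $x$ for some $\varepsilon>0$.

(ii) As $x\downarrow0$, the law $Q_x$ of $(Y,\eta(X))$ given $e(X)=x$ and $D=1$ converges weakly to a law $Q(\mathrm dy,\mathrm dh)$, under which $y$ is not a function of $h$.

**Assumption 3 (Link).** $L$ is continuously differentiable with $L'>0$. Either $L=\exp$, or $L$ has *growth index* $q\in[0,\infty)$, meaning that $|L(x)-L(0)|\asymp|x|^q$ as $|x|\to\infty$.

Assumption 1 is Ma and Wang's, and Assumption 2 adapts their outcome condition to include the initial fit. The linear link $L(x)=x$ has $q=1$. The logistic link $\Lambda(x)=1/(1+\exp(-x))$ has $q=0$.

Let $\omega(b)=\mathbb E[\min\{1,b/e(X)\}]$, and define $a_n$ and $c_n$ by

$$
n\,\omega(1/a_n)=a_n,\qquad nG(1/c_n)\to1 .
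$$

These sequences are regularly varying, with respective indices

$$\rho=\frac1{\min\{\gamma_0,2\}}\qquad\text{and}\qquad\tau=\frac1{\gamma_0-1}.$$

The IPW error is of order $a_n/n$. When $\gamma_0<2$, the optimal trimming threshold of Ma and Wang is of order $1/a_n$.

Our results depend on the sums

$$
S_n=\sum_{i}\frac{D_i}{e_i}[Y_i-L(\eta_i)],\qquad V_n=\sum_i\frac{D_i}{e_i^2},\qquad A_{k,n}=\sum_i\frac1{e_i^k}\quad(k=1,2).
$$

For $\gamma_0<2$, let $N$ be a Poisson process on $(0,\infty)\times\mathbb R^2$ with intensity

$$\nu(\mathrm dt,\mathrm dy,\mathrm dh)=(2-\gamma_0)(\gamma_0-1)\,t^{\gamma_0-1}\,\mathrm dt\,Q(\mathrm dy,\mathrm dh).$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process, and put

$$
S=\int\frac{y-L(h)}t\,\mathrm d(N-\nu),\qquad V=\int t^{-2}\,\mathrm dN,\qquad A_k=\sum_j\Gamma_j^{-k\tau}.
$$

**Lemma 1 (Two Scales).** *Let Assumptions 1–3 hold. If $\gamma_0\ge2$, then $(S_n+n\Delta)/a_n$ has a centered, nondegenerate Gaussian limit. If $\gamma_0<2$, then $S$ has no atoms and*

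$$
\Big(\frac{S_n+n\Delta}{a_n},\ \frac{V_n}{a_n^2},\ \frac{A_{1,n}}{c_n},\ \frac{A_{2,n}}{c_n^2}\Big)\overset{d}\to(S,V,A_1,A_2).
$$

Up to scale, $S$ is the stable limit of Ma and Wang applied to the residual. The variables $A_1$ and $A_2$ come from untreated units and play no role in the theory of IPW.

### 2.2 Consistency

Let $U_n=\hat\theta_n-n^{-1}\sum_iL(\eta_i)$ denote the update, so that $\hat\theta_n-\theta_0=\Delta+U_n+O_p(n^{-1/2})$.

**Theorem 1 (Consistency Thresholds).** *Let Assumptions 1–3 hold.*

*(i) Suppose $\Delta=0$. If $L$ has growth index $q$, then*

$$
\frac{\log|U_n|}{\log n}\overset{p}\to\max\{\rho,\ q(\tau-\rho)\}-1 .
$$

*If $L=\exp$, then $\hat\theta_n$ is consistent for $\gamma_0>3$. For $\gamma_0<3$, the probability $\mathbb P[\hat\theta_n>n]$ has a positive limit, which is $1/2$ when $2\le\gamma_0<3$.*

*(ii) Suppose $\Delta\ne0$. If $L$ has growth index $q$, then $\hat\theta_n$ is consistent for $\gamma_0>1+q$, and $|\hat\theta_n|\overset{p}\to\infty$ for $\gamma_0<1+q$. If $L=\exp$, then $\hat\theta_n$ is consistent for $\Delta>0$, and $\hat\theta_n\overset{p}\to\infty$ for $\Delta<0$.*

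For the linear link with $\gamma_0<2$, the exponent in (i) is

$$\frac1{\gamma_0(\gamma_0-1)}-1 .$$

It changes sign where $\gamma_0^2=\gamma_0+1$, that is, at the golden ratio. The exponential link fails even for $2<\gamma_0<3$, where IPW is $\sqrt n$-consistent and asymptotically Gaussian. Among the links of Assumption 3, only the bounded ones give consistency for every $\gamma_0$.

### 2.3 Asymptotic Distribution

For the linear link, $U_n=(A_{1,n}/V_n)(S_n/n)$, whereas the augmented IPW update is $S_n/n$. The sums $A_{1,n}$ and $V_n$ both estimate $n\mathbb E[1/e(X)]$. When this expectation is infinite, their ratio need not tend to one.

**Theorem 2 (Linear Link).** *Let Assumptions 1 and 2 hold with $L(x)=x$.*

*(i) If $\gamma_0<2$, then*

$$
\frac{na_n}{c_n}(\hat\theta_n-\theta_0)\overset{d}\to\frac{A_1S}{V}\ \ \text{ for }\Delta=0,\qquad \frac{a_n^2}{c_n}(\hat\theta_n-\theta_0)\overset{d}\to-\frac{\Delta A_1}{V}\ \ \text{ for }\Delta\ne0 .
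$$

*(ii) If $G(x)/x$ has a finite positive limit at zero, then $A_{1,n}/V_n\overset{p}\to2$. Hence $\hat\theta_n\overset{p}\to\theta_0-\Delta$.*

Part (ii) covers uniformly distributed weights. There the estimator makes twice the intended correction, so the initial bias keeps its size and changes its sign.

For the logistic link, let $\lambda_0$ solve $\mathbb E[\Lambda(\eta(X)+\lambda_0/e(X))]=\theta_0$. When $\gamma_0<2$, define for $u\in[-\infty,\infty]$

$$
S(u)=\int\frac{y-\Lambda(h+u/t)}t\,\mathrm d(N-\nu),\qquad \mathsf B(u)=\int\frac{\Lambda(h+u/t)-\Lambda(h)}t\,\mathrm d\nu .
$$

A change of variables gives $\mathsf B(\pm u)=\mathsf B(\pm1)u^{\gamma_0-1}$ for $u>0$. Thus $\mathsf B$ is an increasing homeomorphism of $[-\infty,\infty]$.

**Theorem 3 (Logistic Link).** *Let Assumptions 1 and 2 hold with $L=\Lambda$ and $Y\in[0,1]$.*

*(i) If $\gamma_0\ge2$, then with $\mu_i^0=\Lambda(\eta_i+\lambda_0/e_i)$,*

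$$
\hat\theta_n=\frac1n\sum_i\Big[\mu_i^0+\frac{D_i}{e_i}(Y_i-\mu_i^0)\Big]+o_p(a_n/n),
$$

*and $(n/a_n)(\hat\theta_n-\theta_0)$ has a centered, nondegenerate Gaussian limit.*

*(ii) Let $\gamma_0<2$. Replace $\eta$ in (1) by nonrandom functions $\eta_n$ with $\sup|\eta_n-\eta|\to0$, whose initial biases satisfy $n\Delta_n/a_n\to\delta\in[-\infty,\infty]$. Then $(n/a_n)(\hat\theta_n-\theta_0)\overset{d}\to Z_\delta$, where $Z_\delta$ has the continuous distribution function*

$$
\mathbb P[Z_\delta\le z]=\mathbb P\big[S\big(\mathsf B^{-1}(z-\delta)\big)\le z\big]. \tag{2}
$$

*(ii.1) If $\delta$ is finite, there is $c>0$ such that, for all $z>0$,*

$$\mathbb P\big[|Z_\delta|>|\delta|+z\big]\le4\exp\big(-cz^{\gamma_0/(\gamma_0-1)}\big).$$

*(ii.2) If $\delta=+\infty$, then $\hat\theta_n=n^{-1}\sum_iD_iY_i/e_i+o_p(a_n/n)$. If $\delta=-\infty$, then $\hat\theta_n=1-n^{-1}\sum_iD_i(1-Y_i)/e_i+o_p(a_n/n)$.*

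To interpret (2), note that for $u>0$ the positive jumps of $S(u)$ are at most a constant times $1/u$. This is the effect of moderate trimming at $u/a_n$, applied on one side. Each quantile of the estimator thus has its own implicit threshold, and more extreme quantiles have larger thresholds. Since $\gamma_0/(\gamma_0-1)>2$, the tails in (ii.1) are lighter than those of any nondegenerate infinitely divisible law (Sato 1999, Theorem 26.1). This limit is therefore none of those that arise for trimmed IPW.

Part (ii.2) applies to a fixed fit with $\Delta\ne0$. It also applies to a consistent fit whose bias is of larger order than $a_n/n$. In both cases the update pushes the fitted values of the influential units to $0$ or to $1$. For $\delta=+\infty$, the stable limit has scale proportional to $(\int|y|^{\gamma_0}\mathrm dQ)^{1/\gamma_0}$. Augmented IPW with the same initial fit has $(\int|y-\Lambda(h)|^{\gamma_0}\mathrm dQ)^{1/\gamma_0}$ instead, which can be smaller by an arbitrary factor.

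The light tails come from an inequality that does not need regular variation.

**Proposition 1 (Finite-Sample Bound).** *Assume only that $L=\Lambda$, $Y\in[0,1]$, $e(X)>0$ and $|\eta|\le M$. Let $J$ be the closed interval with endpoints $\theta_0$ and $\theta_0+\Delta$. For all $n$ and all $b\in(0,1]$,*

$$
\mathbb P\big[\operatorname{dist}(\hat\theta_n,J)>3\omega(b)\big]\le4\exp\Big(-\frac{nb\,\omega(b)}{4\exp(2M)}\Big).
$$

### 2.4 Estimated Probability Weights

When $\gamma_0<2$, a sufficiently accurate first step does not affect the limits. No sample splitting is needed.

**Proposition 2 (Estimated Weights and Initial Fit).** *Theorem 2(i) and Theorem 3(ii) remain valid if (1) is computed from estimates $\hat e_i$ and $\hat\eta_i$ satisfying*

$$
\max_{i\le n}\big(|\log(\hat e_i/e_i)|+|\hat\eta_i-\eta_i|\big)=o_p(a_n/n), \tag{3}
$$

*where $\eta_i$ stands for $\eta_n(X_i)$ in Theorem 3(ii).*

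**Remark 1 (Parametric Models).** Suppose the coefficients of the weight model are estimated at rate $\sqrt n$. The first term in (3) is then $O_p(\log n/\sqrt n)$ in a Logit model with sub-exponential covariates, and in a Probit model with sub-Gaussian covariates. This follows from $|(\log\Lambda)'|\le1$ and $|(\log\Phi)'(x)|\le1+|x|$. The second term is $O_p(n^{-1/2})$ if $\hat\eta_i=w(X_i)^{\mathrm T}\hat\beta$, with $w$ bounded and $\hat\beta$ converging at rate $\sqrt n$. Both orders suffice for $\gamma_0<2$.

**Remark 2 (Joint Least Squares).** Bang and Robins (2005) fit $\beta$ and $\lambda$ together. Suppose $\gamma_0<2$, the linear model in a bounded $w$ is correct, $\mathbb E[Dww^{\mathrm T}]$ is nonsingular, and the weights satisfy (3). Partialling out $w$ gives

$$\hat\lambda=\frac{S_n+o_p(a_n)}{V_n+o_p(a_n^2)}=O_p(1/a_n).$$

Hence the error of $\hat\beta$ is $O_p(n^{-1/2}+|\hat\lambda|)=O_p(n^{-1/2})$. Proposition 2 applies, so this estimator also diverges below the golden ratio.

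## 3 Robust Inference

### 3.1 Trimming

Let $\hat\theta_{n,b_n}$ be the estimator (1) with $1/e_i$ replaced everywhere by $H_i=e_i^{-1}\mathbf 1_{e_i\ge b_n}$. The three trimming regimes of Ma and Wang have different consequences for the linear link.

**Proposition 3 (Trimming the Regressor).** *Let Assumptions 1 and 2 hold with $L(x)=x$, $\gamma_0<2$ and $b_n\to0$.*

*(i) Light trimming, $a_nb_n\to0$. If $\Delta=0$, then $(n/a_n)|\hat\theta_{n,b_n}-\theta_0|\overset{p}\to\infty$. Otherwise $|\hat\theta_{n,b_n}|\overset{p}\to\infty$.*

*(ii) Moderate trimming, $a_nb_n\to s\in(0,\infty)$. If $\Delta=0$, then $\hat\theta_{n,b_n}-\theta_0=O_p(a_n/n)$. Otherwise $\hat\theta_{n,b_n}-\theta_0$ converges in distribution to the nondegenerate variable $\Delta(1-\mathbb E[V^{(s)}]/V^{(s)})$, where $V^{(s)}=\int_{t\ge s}t^{-2}\,\mathrm dN$.*

*(iii) Heavy trimming, $a_nb_n\to\infty$. The estimator is consistent for every $\Delta$.*

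A threshold of the order that is optimal for IPW is thus too small to make this estimator doubly robust.

### 3.2 Conventional Inference

The usual Wald statistic is based on the estimated influence function. With $\hat\mu_i=L(\eta_i+\hat\lambda/e_i)$, it is

$$
T_n^{\mathsf W}=\frac{n(\hat\theta_n-\theta_0)}{(\sum_i\hat\varphi_i^2)^{1/2}},\qquad\hat\varphi_i=\frac{D_i}{e_i}(Y_i-\hat\mu_i)+\hat\mu_i-\hat\theta_n .
$$

**Proposition 4 (Wald Statistic).** *Let Assumptions 1 and 2 hold with $L(x)=x$ and $\Delta=0$.*

*(i) If $\gamma_0<2$, then $T_n^{\mathsf W}\overset{d}\to\operatorname{sgn}(S)A_1/\sqrt{A_2}$. Moreover, $\limsup_n\mathbb P[|T_n^{\mathsf W}|\le z]$ is at most $z^2(2-\gamma_0)$ for every $z>0$, and is zero for $z\le1$.*

*(ii) If $G(x)/x$ has a finite positive limit at zero, then $T_n^{\mathsf W}\overset{d}\to\mathcal N(0,4)$.*

The ratio $A_1/\sqrt{A_2}$ has one of the self-normalized laws of Logan, Mallows, Rice and Shepp (1973). Its index is $\gamma_0-1$, whereas the index for IPW is $\gamma_0$. With uniform weights, the nominal 95% interval has asymptotic coverage of about 67%. As $\gamma_0$ approaches $2$ from below, the asymptotic coverage tends to zero.

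### 3.3 Subsampling

For the logistic link, the limit depends on $\gamma_0$ and on the initial bias. The subsampling method of Politis and Romano (1994), which Ma and Wang apply to IPW, requires knowledge of neither. We estimate the rate from the empirical distribution of the weights, in the spirit of their threshold selector.

**Algorithm 1 (Robust Inference).**

*Step 1.* Compute $\hat\theta_n$ with the logistic link, and solve $\sum_i\min\{1,1/(\hat a_ne_i)\}=\hat a_n$ for $\hat a_n$.

*Step 2.* Recompute both on $m$ observations drawn without replacement. Put $T_m^\star=(m/\hat a_m^\star)(\hat\theta_m^\star-\hat\theta_n)$, and let $z^\star_\alpha$ be its $\alpha$-quantile given the data.

*Step 3.* Report the interval $[\hat\theta_n-z^\star_{1-\alpha/2}\,\hat a_n/n,\ \ \hat\theta_n-z^\star_{\alpha/2}\,\hat a_n/n]$.

**Theorem 4 (Validity of Subsampling).** *Let Assumptions 1 and 2 hold with $L=\Lambda$, $Y\in[0,1]$ and a fixed $\eta$. If $m\to\infty$ and $m/n\to0$, the interval has asymptotic coverage $1-\alpha$, for every $\gamma_0>1$ and every $\Delta$. For $\gamma_0<2$, this also holds with estimates that satisfy (3) and are recomputed on each subsample.*

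## 4 Illustration

Consider the Probit model $e(X)=\Phi(\sigma X)$ with $X$ standard Gaussian. Then $G(x)=\Phi(\Phi^{-1}(x)/\sigma)$, and Mills' ratio gives Assumption 1 with $\gamma_0=1+\sigma^{-2}=1/R^2$. Here $R^2=\sigma^2/(1+\sigma^2)$ is the share of the variance of the latent selection variable explained by $X$.

Suppose Assumption 2 holds and the initial fit is correct. The exponential link is inconsistent once $R^2>1/3$. The linear link doubles the intended update at $R^2=1/2$, and diverges once $R^2>(\sqrt5-1)/2\approx0.618$. At $R^2=2/3$, IPW and the logistic link have errors of order $n^{-1/3}$, while the linear link has an error of order $n^{1/3}$, up to slowly varying factors.

## 5 Conclusion

Under regularly varying probability weights, regressing on the inverse weight can behave very differently from weighting by it. Unbounded links are exposed to untreated units whose weights are far smaller than any among the treated, which gives the thresholds $(1+\sqrt5)/2$, $2$ and $3$. The logistic link keeps the IPW rate. When $\gamma_0<2$, however, the outcome model affects its limit only if the initial bias is at most of the order of the IPW error.

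We have treated estimated weights only for $\gamma_0<2$, and only for the linear and logistic links. Our results do not concern versions of targeted estimation that use $1/e(X)$ as a regression weight rather than as a regressor.

## Supplementary Material

Write $\gamma=\gamma_0$, $e=e(X)$ and $t_i=a_ne_i$. The constants $c,C>0$ may change between lines. "With high probability" means with probability tending to one. We write $x_n\le n^{k+o_p(1)}$ if $x_n\le n^{k+\varepsilon}$ with high probability for every $\varepsilon>0$, and similarly for $\ge$ and $=$.

### S.1 Auxiliary Lemmas

We use standard facts on regular variation (Bingham, Goldie and Teugels 1987, Sections 1.5–1.6). We have $G(b)=b^{\gamma-1+o(1)}$, and $\mathbb E[e^{-p}]<\infty$ for $p<\gamma-1$. By Karamata's theorem, as $b\downarrow0$,

$$
\mathbb E[e^{-p}\mathbf 1_{e\ge b}]\sim\frac{\gamma-1}{p-\gamma+1}\,b^{-p}G(b)\qquad(p>\gamma-1). \tag{S1}
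$$

If $\gamma<2$, it follows that $\omega(b)\sim G(b)/(2-\gamma)$. If $\gamma\ge2$, then $\omega(b)/b=\int_0^{1/b}\mathbb P[1/e>x]\,\mathrm dx$ is slowly varying and $G(b)=o(\omega(b))$. In both cases $b\,\omega(b)$ has index $1/\rho$, so $a_n$ has index $\rho$. With $\bar\gamma=\min\{\gamma,2\}$, we obtain for each $t>0$

$$
\frac n{a_n}G(t/a_n)\to(2-\bar\gamma)t^{\bar\gamma-1},\qquad\frac n{a_n^2}\mathbb E[e^{-1}\mathbf 1_{e\ge t/a_n}]\to(\bar\gamma-1)t^{\bar\gamma-2}. \tag{S2}
$$

If $\gamma<2$, comparing indices gives $\sqrt n=o(a_n)$ and $a_n^2=o(c_n)$.

The probability that some treated unit has $e_i\le b$ is at most $nbG(b)$. Take $b=n^{-1/\gamma-\varepsilon}$, and apply Markov's inequality and (S1) to the terms with $e_i>b$. This gives, for $p>0$,

$$
\max_i\frac{D_i}{e_i}\le n^{1/\gamma+o_p(1)},\qquad\sum_i\frac{D_i}{e_i^{1+p}}\le n^{\max\{1,(1+p)/\gamma\}+o_p(1)}. \tag{S3}
$$

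A binomial variable whose mean diverges is asymptotic to its mean in probability. Hence

$$
\#\{i:e_i\le n^{-v}\}=n^{1-(\gamma-1)v+o_p(1)}\ \ (0\le v<\tau),\qquad\max_i1/e_i=n^{\tau+o_p(1)}, \tag{S4}
$$

where the upper bound on the maximum is a union bound.

**Lemma S1.** *Let $\gamma<2$. Let $W_{ni}=w_n(Y_i,X_i)$ satisfy $|W_{ni}|\le C(1+|Y_i|)$. Let $f(t,y,h)$ be continuous, with $|f|\le C(1+|y|)$ for $h$ in the closure of the range of $\eta$. Suppose that for each $K>1$, the difference $|W_{ni}-f(t_i,Y_i,\eta_i)|$ is bounded by a nonrandom $o(1)$ term whenever $t_i\in[1/K,K]$. Then*

$$
\sum_i\Big(\frac{D_iW_{ni}}{t_i}-\mathbb E\Big[\frac{D_iW_{ni}}{t_i}\Big]\Big)\overset{d}\to\int\frac ft\,\mathrm d(N-\nu),
$$

*jointly with $(V_n/a_n^2,A_{1,n}/c_n,A_{2,n}/c_n^2)\overset{d}\to(V,A_1,A_2)$. The first limit has no atoms if $\nu(f\ne0)=\infty$.*

*Proof.* Fix $K$. By (S2) and Assumption 2(i), the following bounds hold as $n\to\infty$.

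- The terms $D_iW_{ni}/t_i$ with $t_i<1/K$ have total absolute mean at most $CK^{1-\gamma}$. Those with $t_i>K$ have total variance at most $CK^{\gamma-2}$.
- In $V_n/a_n^2$, the terms with $t_i<1/K$ all vanish except with probability $CK^{-\gamma}$. Those with $t_i>K$ have total mean at most $CK^{\gamma-2}$.
- By (S1), the terms of $A_{k,n}/c_n^k$ with $c_ne_i>K$ have total mean at most $CK^{\gamma-1-k}$.

The limits obey the same bounds, and all the bounds vanish as $K\to\infty$. By Billingsley (1999, Theorem 3.2), it suffices to prove convergence of the remaining terms for fixed $K$.

The treated points $(t_i,Y_i,\eta_i)$ with $t_i\in[1/K,K]$ have mean measure $t\,Q_{t/a_n}(\mathrm dy,\mathrm dh)\,\mathrm dG_n(t)$, where $G_n(t)=(n/a_n)G(t/a_n)$. By (S2) and Assumption 2(ii), this finite measure converges weakly to the restriction of $\nu$. The mean measure of the points $c_ne_i\in(0,K]$ converges to $\mathrm d(x^{\gamma-1})$.

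Since $a_n=o(c_n)$, no observation belongs to both groups for large $n$. The Poisson limit theorem therefore gives joint convergence to independent Poisson processes. The truncated sums converge by continuous mapping. The centering terms converge by uniform integrability, which follows from Assumption 2(i).

Finally, an infinitely divisible law with infinite Lévy measure has no atoms (Sato 1999, Theorem 27.4). ∎

**Lemma S2.** *Let $\gamma\ge2$. Let $W=w(Y,X)$ satisfy $|W|\le C(1+|Y|)$ and $\mathbb E[W^2|e=x,D=1]\to\sigma^2>0$ as $x\downarrow0$. Put $\xi=DW/e+g(X)$ with $g$ bounded. Then $a_n^{-1}\sum_i(\xi_i-\mathbb E\xi)$ has a centered, nondegenerate Gaussian limit.*

*Proof.* Note that $a_n^2/n=\mathbb E[\min\{a_n,1/e\}]\to\mathbb E[1/e]$. If this limit is finite, the ordinary central limit theorem applies. The variance is positive, because a constant $\xi$ would force $D|W|\le Ce$, contrary to $\sigma^2>0$.

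Otherwise $n=o(a_n^2)$, and $g$ is negligible. By (S2), we can choose $K_n\to\infty$ so slowly that

$$nG(K_n/a_n)=o(a_n),\qquad n\mathbb E[e^{-1}\mathbf 1_{e\ge K_n/a_n}]\sim a_n^2 .$$

The terms $D_iW_i/e_i$ with $t_i<K_n$ have total absolute mean $o(a_n)$. The others have total variance $(\sigma^2+o(1))a_n^2$, since any fixed region $\{e>x\}$ contributes only $O(n)$. Their absolute moments of order $2+\varepsilon$ sum to $O((a_n/K_n)^\varepsilon a_n^2)=o(a_n^{2+\varepsilon})$. Lyapunov's theorem completes the proof. ∎

*Proof of Lemma 1.* Apply Lemmas S1 and S2 to $W=Y-L(\eta(X))$, noting that $\mathbb E[DW/e]=-\Delta$. The nondegeneracy conditions hold because $Q(y\ne L(h))>0$. ∎

### S.2 Proof of Theorem 1

The estimating equation reads $\Psi_n(\hat\lambda)=S_n$, where

$$
\Psi_n(\lambda)=\sum_i\frac{D_i}{e_i}\big[L(\eta_i+\lambda/e_i)-L(\eta_i)\big].
$$

This function is continuous and increasing, and each of its terms has the sign of $\lambda$. Thus $\hat\lambda$ has the sign of $S_n$.

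Uniformly for $h$ in the range of $\eta$, we have $|L(h+x)-L(h)|\asymp|x|$ when $|x|\le1$. If $L$ has growth index $q$, then $|L(h+x)-L(h)|\asymp\psi(|x|)$ for all $x$, where $\psi(x)=x$ on $[0,1]$ and $\psi(x)=x^q$ for $x>1$. In that case

$$
|U_n|\asymp\frac1n\sum_i\psi(|\hat\lambda|/e_i). \tag{S5}
$$

*Part (i): the coefficient.* Lemma 1 gives $|S_n|=n^{\rho+o_p(1)}$. We show that $|\hat\lambda|=n^{-\rho+o_p(1)}$ for every link.

Let $u>\rho$. By (S3), with high probability $n^{-u}/e_i\le1$ for all treated units. Hence

$$|\Psi_n(\pm n^{-u})|\le Cn^{-u}V_n\le n^{2\rho-u+o_p(1)},$$

which is less than $|S_n|$ with high probability.

Now let $0<u<\rho$. Then

$$|\Psi_n(\pm n^{-u})|\ge cn^{-u}\sum_iD_ie_i^{-2}\mathbf 1_{e_i\ge n^{-u}} .$$

If $\gamma\ge2$, this is at least $cn^{1-u}$ with high probability. If $\gamma<2$, there are $n^{1-u\gamma+o_p(1)}$ treated units with $e_i\in[n^{-u},2n^{-u}]$, so it is at least $n^{1-u(\gamma-1)+o_p(1)}$. In both cases the exponent exceeds $\rho$. The claim follows by monotonicity.

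*Part (i): links with a growth index.* Write $\psi(n^x)=n^{\ell(x)}$, where $\ell(x)=x$ for $x\le0$ and $\ell(x)=qx$ for $x>0$. For fixed $u>0$,

$$
\frac1n\sum_i\psi(n^{-u}/e_i)=n^{\kappa(u)+o_p(1)},\qquad\kappa(u)=\max_{0\le v\le\tau}\{\ell(v-u)-(\gamma-1)v\}.
$$

For the lower bound, keep the units with $e_i\le n^{-v}$ and use (S4). For the upper bound, take a grid $0=v_0<\dots<v_k<\tau<v_{k+1}$ of mesh $\varepsilon$. By (S4), the units with $n^{-v_{j+1}}<e_i\le n^{-v_j}$ contribute at most $n^{\ell(v_{j+1}-u)-(\gamma-1)v_j+o_p(1)}$, and with high probability these groups exhaust the sample. Then let $\varepsilon\downarrow0$.

Since $\kappa$ is continuous and $\psi$ is nondecreasing, (S5) gives $|U_n|=n^{\kappa(\rho)+o_p(1)}$. It remains to evaluate $\kappa(\rho)$.

If $\tau\ge\rho$, the maximum is attained at $v=0$, $\rho$ or $\tau$. The three values are $-\rho$, $-(\gamma-1)\rho$ and $q(\tau-\rho)-1$, and the larger of the first two equals $\rho-1$. If $\tau<\rho$, then $\gamma>3$ and the maximum is $-1/2$, attained at $v=0$. Both cases agree with the stated formula.

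*Part (i): the exponential link.* We have $|\hat\lambda|\max_i1/e_i=n^{\tau-\rho+o_p(1)}$. If $\gamma>3$, this tends to zero, so with high probability $|U_n|\le C|\hat\lambda|A_{1,n}/n=o_p(1)$.

If $\gamma<3$, then $\tau>\rho$. On $\{S_n>0\}$ we have $\hat\theta_n\ge cn^{-1}\exp(\hat\lambda\max_i1/e_i)$, while on $\{S_n\le0\}$ the estimator is bounded. Thus $\mathbb P[\hat\theta_n>n]-\mathbb P[S_n>0]\to0$. The limit of $S_n/a_n$ has mean zero and no atoms, and it is Gaussian for $\gamma\ge2$. This gives the stated limits.

*Part (ii): consistency.* Put $\vartheta(\lambda)=\mathbb E[L(\eta+\lambda/e)]$. If $q<\gamma-1$, then $\mathbb E[e^{-q}]<\infty$. So $\vartheta$ is finite, continuous and strictly increasing, with the same range as $L$. Let $\vartheta(\lambda_0)=\theta_0$.

At each fixed $\lambda$, the law of large numbers shows that the estimating function divided by $n$ tends to $\theta_0-\vartheta(\lambda)$, and that the average fitted value tends to $\vartheta(\lambda)$. Monotonicity gives $\hat\lambda\overset{p}\to\lambda_0$ and then $\hat\theta_n\overset{p}\to\theta_0$. For $L=\exp$ and $\Delta>0$, the same argument applies on $\lambda<0$.

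*Part (ii): divergence.* We have $S_n/n\overset{p}\to-\Delta$. Suppose $q>\gamma-1$, and let $u_0=(1+q-\gamma)/(q\gamma)$, which lies in $(0,1/\gamma)$. Take $u\in(u_0,\tau)$ and $0<p<\min\{1,\gamma-1\}$. Since $\psi(x)\le x^p+x^q$, (S3) gives

$$
n^{-1}|\Psi_n(\pm n^{-u})|\le n^{-up+o_p(1)}+n^{-q(u-u_0)+o_p(1)}=o_p(1).
$$

So $|\hat\lambda|>n^{-u}$ with high probability. The largest term of (S5) then gives $|U_n|\ge n^{q(\tau-u)-1+o_p(1)}$. As $u\downarrow u_0$, this exponent tends to $(1+q-\gamma)/(\gamma(\gamma-1))>0$.

For $L=\exp$ and $\Delta<0$, take $u\in(1/\gamma,\tau)$. By (S3), $\Psi_n(n^{-u})=o_p(1)\sum_iD_i/e_i=o_p(n)$. Thus $\hat\lambda>n^{-u}$ with high probability, and $\hat\theta_n\ge cn^{-1}\exp(n^{\tau-u+o_p(1)})$. ∎

### S.3 Proof of Theorem 2

We have

$$\hat\theta_n-\theta_0=\Delta+\frac{A_{1,n}S_n}{nV_n}+O_p(n^{-1/2}).$$

Part (i) follows from Lemma 1 and the relations $S_n/n\overset{p}\to-\Delta$, $\sqrt n=o(a_n)$ and $a_n^2=o(c_n)$.

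For (ii), let $G(x)\sim gx$. Then $\mathbb E[e^{-1}\mathbf 1_{e\ge b}]\sim g\log(1/b)$, and $\mathbb E[e^{-p}\mathbf 1_{e\ge b}]=O(b^{1-p})$ for $p=2,3$.

With high probability, all units have $e_i\ge(n\log n)^{-1}$, and all treated units have $e_i\ge(n\log n)^{-1/2}$. Truncate $A_{1,n}$ and $V_n$ at these respective levels. The truncated sums have means asymptotic to $gn\log n$ and $\frac12gn\log n$, and variances $O(n^2\log n)$. By Chebyshev's inequality, $A_{1,n}/V_n\overset{p}\to2$. ∎

### S.4 Proof of Proposition 1

Write $\omega=\omega(b)$, $K=\exp(M)$ and $\bar\theta=\max J$. Note that $\omega\ge b$ and $\omega\ge G(b)$. We bound $\mathbb P[\hat\theta_n>\bar\theta+3\omega]$, and may assume $\bar\theta+2\omega<1$.

Choose $\lambda$ with $\vartheta(\lambda)=\bar\theta+2\omega$. Since $\Lambda(h+x)-\Lambda(h)\le\min\{1,x\}$ for $x\ge0$, we have $\vartheta(b)\le\vartheta(0)+\omega$. Hence $\lambda>b$.

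Put $\xi=(D/e)[Y-\Lambda(\eta+\lambda/e)]$. Because $1-\Lambda(x)\le\exp(-x)$,

$$\xi\le\frac Ke\exp(-b/e)\le\frac Kb .$$

Let $\xi'=\max\{\xi,-1/b\}$. Then $0\le\xi'-\xi\le(D/e)\mathbf 1_{e<b}$ and $|\xi'|\le KD\min\{1/e,1/b\}$. Consequently

$$
\mathbb E[\xi']\le\theta_0-\vartheta(\lambda)+G(b)\le-\omega,\qquad\mathbb E[\xi'^2]\le K^2\omega/b .
$$

Take $s=b/(2K^2)$, so that $|s\xi'|\le1$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[\exp(s\xi')]\le1-b\omega/(4K^2)$. Therefore

$$
\mathbb P[\hat\lambda>\lambda]\le\mathbb P\Big[\sum_i\xi_i'>0\Big]\le\exp\Big(-\frac{nb\omega}{4K^2}\Big).
$$

If $\hat\lambda\le\lambda$, then $\hat\theta_n\le n^{-1}\sum_i\Lambda(\eta_i+\lambda/e_i)$. By Hoeffding's inequality, this average exceeds $\vartheta(\lambda)+\omega$ with probability at most $\exp(-2n\omega^2)\le\exp(-2nb\omega)$. The lower deviation follows on replacing $(Y,\eta)$ by $(1-Y,-\eta)$. ∎

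### S.5 Proof of Theorem 3

*Part (i).* For $z\in\mathbb R$ and large $n$, define $\lambda_n(z)$ by $\vartheta(\lambda_n(z))=\theta_0+za_n/n$. Then $\lambda_n(z)\to\lambda_0$. Let $g_i(z)=\Lambda(\eta_i+\lambda_n(z)/e_i)-\mu_i^0$. We claim that

$$
\frac1{a_n}\sum_ig_i(z)\overset{p}\to z,\qquad\frac1{a_n}\sum_i\frac{D_i}{e_i}g_i(z)\overset{p}\to z . \tag{S6}
$$

Both expressions have mean $z$. The first has vanishing variance, since $\mathbb E[g_i(z)^2]\to0$ and $a_n^2\ge n$. For the second there are two cases.

If $\lambda_0\ne0$, then $x^2\Lambda'(h+\lambda x)$ is bounded for bounded $h$ and $\lambda$ near $\lambda_0$. So $|g_i(z)|/e_i\le C|\lambda_n(z)-\lambda_0|$, and the variance again vanishes.

If $\lambda_0=0$, then $|\vartheta(\lambda)-\theta_0|\asymp\omega(|\lambda|)$. As $\omega$ is regularly varying with index one, $\lambda_n(z)=O(1/a_n)$. Thus $|g_i(z)|\le\min\{1,C/t_i\}$. By (S2), the terms with $t_i<K$ have total absolute mean $o(1)$, and the others have total variance at most $C/K^2+o(1)$. Letting $K\to\infty$ proves (S6).

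Both expressions in (S6) increase in $z$, so the convergence is uniform on compact sets. Put $S_n^0=\sum_i(D_i/e_i)(Y_i-\mu_i^0)$, which has mean zero. As $x\downarrow0$, $\Lambda(h+\lambda_0/x)$ converges uniformly to $0$, $1$ or $\Lambda(h)$. So Assumption 2(ii) allows us to apply Lemma S2, and $S_n^0=O_p(a_n)$.

The estimating equation sets the second expression in (S6) equal to $S_n^0/a_n$. With high probability, therefore, $\hat\lambda=\lambda_n(\hat z)$ with $\hat z=S_n^0/a_n+o_p(1)$. The first limit in (S6) gives $n\hat\theta_n=\sum_i\mu_i^0+S_n^0+o_p(a_n)$. Lemma S2 now gives the Gaussian limit.

*Part (ii): reduction.* Let $\vartheta_n(\lambda)=\mathbb E[\Lambda(\eta_n+\lambda/e)]$, and let $\zeta_i$ be i.i.d. standard logistic variables independent of the data. Then

$$\Lambda(\eta_n(X_i)+\lambda/e_i)=\mathbb P\big[e_i(\zeta_i-\eta_n(X_i))\le\lambda\,\big|\,X_i\big].$$

Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give

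$$
\mathbb E\sup_\lambda\Big|\frac1n\sum_i\Lambda(\eta_n(X_i)+\lambda/e_i)-\vartheta_n(\lambda)\Big|\le Cn^{-1/2}=o(a_n/n).
$$

It thus suffices to study $\tilde Z_n=(n/a_n)(\vartheta_n(\hat\lambda)-\theta_0)$.

*Part (ii): inversion.* For real $u$,

$$
\mathsf B_n(u):=\frac n{a_n}\big[\vartheta_n(u/a_n)-\vartheta_n(0)\big]=n\mathbb E\Big[\frac{D_1}{t_1}\big\{\Lambda(\eta_n(X_1)+u/t_1)-\Lambda(\eta_n(X_1))\big\}\Big]\to\mathsf B(u).
$$

Indeed, the term in braces is at most $\min\{1,|u|/t_1\}$ in absolute value. By (S2), the regions $t_1<1/K$ and $t_1>K$ contribute $O(K^{1-\gamma})$ and $O(K^{\gamma-2})$. The middle region converges as in Lemma S1.

Fix $z$, and for large $n$ define $u_n$ by $\vartheta_n(u_n/a_n)=\theta_0+za_n/n$. Equivalently, $\mathsf B_n(u_n)=z-n\Delta_n/a_n$. By monotonicity, $u_n\to u=\mathsf B^{-1}(z-\delta)$ in $[-\infty,\infty]$.

Put $W_{ni}=Y_i-\Lambda(\eta_n(X_i)+u_n/t_i)$. Whenever some unit is treated,

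$$
\tilde Z_n\le z\iff\hat\lambda\le u_n/a_n\iff\sum_iD_iW_{ni}/t_i\le0. \tag{S7}
$$

The last sum has mean $-z$, so (S7) is the event that the centered sum is at most $z$.

Lemma S1 applies with $f=y-\Lambda(h+u/t)$, including when $u=\pm\infty$. The centered sum therefore converges to $S(u)$. For every $t$, we have $|f|\le1$ and $\int f^2\,\mathrm dQ\ge\mathbb E_Q[\operatorname{Var}(y|h)]>0$. So $\nu(f\ne0)=\infty$, and $S(u)$ has no atoms. It follows that $\mathbb P[\tilde Z_n\le z]$ converges to the right side of (2).

The truncation bounds in Lemma S1 are uniform in $u$, and the truncated integral is continuous in $u$. Hence $u\mapsto S(u)$ is continuous in probability on the compact set $[-\infty,\infty]$, and in particular this family is tight. Together with the absence of atoms, this shows that (2) is a continuous, proper distribution function.

*Part (ii.1).* Apply Proposition 1 with $b=t/a_n$. Since $(n/a_n)\omega(t/a_n)\to t^{\gamma-1}$, we get

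$$\mathbb P\big[|Z_\delta|>|\delta|+3t^{\gamma-1}\big]\le4\exp(-ct^\gamma)\qquad\text{for all }t>0 .$$

*Part (ii.2).* If $\delta=+\infty$, then $u_n\to-\infty$ for every $z$. Let $I_n=a_n^{-1}\sum_i(D_iY_i/e_i-\theta_0)$. Apply Lemma S1 to $W_{ni}-Y_i$ with $f=0$. It shows that the centered sum in (S7) is $I_n+o_p(1)$.

Since $I_n$ has a limit without atoms, for each $z$ the events $\{\tilde Z_n\le z\}$ and $\{I_n\le z\}$ differ with probability tending to zero. Using a fine finite grid of values of $z$ and tightness, we obtain $\tilde Z_n-I_n\overset{p}\to0$. The case $\delta=-\infty$ is symmetric. ∎

### S.6 Proof of Proposition 2

Let $r_n$ be the maximum in (3).

For the linear link, $A_{1,n}$ and $V_n$ change by factors $1+o_p(1)$. With high probability, $S_n$ changes by at most $Cr_n\sum_iD_i(1+|Y_i|)/e_i=o_p(a_n)$. The average initial fit changes by at most $r_n$, which is $o_p(c_n/(na_n))$. None of these changes affects Theorem 2(i).

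For the logistic link, the derivatives of $\Lambda(h+x\exp(v))$ in $h$ and $v$ are bounded uniformly in $x$ and $v$ when $h$ is bounded. So, with high probability, each fitted value changes by at most $Cr_n$, uniformly in $\lambda$. The average fitted value then changes by $o_p(a_n/n)$, and the sum in (S7) changes by at most $Cr_na_n^{-1}\sum_iD_i/e_i=o_p(1)$. The estimating function is still monotone, so the proof of Theorem 3(ii) applies. ∎

### S.7 Proof of Proposition 3

We have $\hat\theta_{n,b_n}-\theta_0=\Delta+R_nS_n'/n+O_p(n^{-1/2})$, where

$$
R_n=\frac{\sum_iH_i}{\sum_iD_iH_i^2},\qquad S_n'=\sum_iD_iH_i(Y_i-\eta_i)=S_n+O_p(nG(b_n)).
$$

In particular, $S_n'/n\overset{p}\to-\Delta$. For $b_n>0$, the numerator and denominator of $R_n$ both have mean $n\mathbb E[H_1]$. By (S1), their variances divided by the squared mean are $O(1/(nG(b_n)))$ and $O(1/(nb_nG(b_n)))$, respectively.

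Under heavy trimming, both ratios vanish by (S2). Hence $R_n\overset{p}\to1$, which proves (iii).

Under moderate trimming, the first ratio vanishes, so (S2) gives

$$a_n^{-2}\sum_iH_i\overset{p}\to(\gamma-1)s^{\gamma-2}=\mathbb E[V^{(s)}].$$

The proof of Lemma S1 gives $a_n^{-2}\sum_iD_iH_i^2\overset{d}\to V^{(s)}$. If $\Delta=0$, we also have $S_n'=O_p(a_n)$. This proves (ii).

Under light trimming, no treated unit is trimmed with high probability. Then $S_n'=S_n$, and the denominator of $R_n$ is $V_n=O_p(a_n^2)$. For every $s>0$, the numerator is eventually at least its value at the threshold $s/a_n$. Letting $s\downarrow0$ in the last display gives $R_n\overset{p}\to\infty$. Part (i) follows because $\mathbb P[S=0]=0$. ∎

### S.8 Proof of Proposition 4

Let $\xi_i=D_i(Y_i-\eta_i)/e_i$, and write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$. We have $\hat\lambda=S_n/V_n$ and

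$$
n(\hat\theta_n-\theta_0)=\hat\lambda A_{1,n}+O_p(\sqrt n),\qquad\hat\varphi_i=\xi_i-\frac{\hat\lambda D_i}{e_i^2}+\frac{\hat\lambda}{e_i}+(\eta_i-\hat\theta_n).
$$

*Part (i).* The third term of $\hat\varphi$ has norm $|\hat\lambda|\sqrt{A_{2,n}}$, which is of exact order $c_n/a_n$ in probability. The other three terms are of smaller order:

- Truncating at $t_i\ge1/K$ and using (S2) gives $\|\xi\|=O_p(a_n)$.
- The second term has norm at most $|\hat\lambda|V_n=O_p(a_n)$.
- The fourth term has norm $O_p(\sqrt n+c_n/(a_n\sqrt n))$.

The limit now follows from Lemma 1.

Almost surely $A_1^2>A_2$, which gives the claim for $z\le1$. Put $k=\gamma-1$. Then $\mathbb E[\exp(-sA_1)]=\exp(-\Gamma(1-k)s^k)$. Writing $A_1^{-2}=\int_0^\infty s\exp(-sA_1)\,\mathrm ds$ and applying the Mecke formula, we obtain the classical identity

$$
\mathbb E\Big[\frac{A_2}{A_1^2}\Big]=\int_0^\infty k\,\Gamma(2-k)\,s^{k-1}\exp\big(-\Gamma(1-k)s^k\big)\,\mathrm ds=1-k .
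$$

Markov's inequality gives $\mathbb P[A_1/\sqrt{A_2}\le z]\le z^2(2-\gamma)$. The portmanteau theorem finishes the proof.

*Part (ii).* By Lemma 1, $\xi_1$ has mean zero and is in the domain of attraction of the Gaussian law. Therefore $S_n/\|\xi\|\overset{d}\to\mathcal N(0,1)$ (Giné, Götze and Mason 1997). Also $\mathbb E[\xi_1^2]=\infty$, so $\sqrt n=o_p(\|\xi\|)$.

Truncation as in Section S.3 gives $\max_iD_i/e_i=O_p(\sqrt n)$ and $A_{2,n}=O_p(n^2)$, while $V_n$ is of exact order $n\log n$. The second and third terms of $\hat\varphi$ have norms at most

$$|S_n|\,\frac{\max_iD_i/e_i}{\sqrt{V_n}}\qquad\text{and}\qquad|S_n|\,\frac{\sqrt{A_{2,n}}}{V_n}.$$

Both are $o_p(\|\xi\|)$, and the fourth term has norm $O_p(\sqrt n)$. By Theorem 2(ii), $T_n^{\mathsf W}=2S_n/\|\xi\|+o_p(1)$. ∎

### S.9 Proof of Theorem 4

Fix $t>0$. The sum $\sum_i\min\{1,t/(a_ne_i)\}$ has terms in $[0,1]$ and mean $n\omega(t/a_n)\sim a_nt^{1/\rho-1}\to\infty$. Hence $t/a_n$ times this sum tends to $t^{1/\rho}$ in probability. By monotonicity, $\hat a_n/a_n\overset{p}\to1$. The same holds with estimated weights under (3).

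By Theorem 3 and Proposition 2, $T_n=(n/\hat a_n)(\hat\theta_n-\theta_0)$ converges to a law with a continuous distribution function $F$. When $\gamma<2$, we use $\delta=0$ or $\pm\infty$ according to the sign of $\Delta$.

We now follow Politis and Romano (1994). Let $\tilde T_m^\star$ be $T_m^\star$ with $\theta_0$ in place of $\hat\theta_n$. Its conditional distribution function at $z$ is a U-statistic of degree $m$, with mean $\mathbb P[T_m\le z]\to F(z)$ and variance at most $m/n$.

The sequence $a_n/n$ is regularly varying with negative index. So, under the joint law of the data and the subsample,

$$
T_m^\star-\tilde T_m^\star=O_p\Big(\frac{a_n/n}{a_m/m}\Big)=o_p(1).
$$

By Markov's inequality and the continuity of $F$, the conditional distribution function of $T_m^\star$ converges uniformly to $F$ in probability. Hence $F(z_\alpha^\star)\overset{p}\to\alpha$. Since $F(T_n)$ is asymptotically uniform, the coverage statement follows. ∎
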